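# A direct proof of the convergence of nonstationary value-iteration in discounted dynamic programming

Claude

*Autonomous unpublished manuscript*

Hernández-Lerma (1986) proved an explicit uniform error bound for nonstationary value-iteration in discounted decision models with Polish state and action spaces. His hypotheses are bounded rewards, compact action sets, continuity in the action, and uniform convergence of the approximate rewards and transition laws, the latter in total variation. The theorem is proved here, with the same hypotheses and the same constant, from the definition of the optimal reward by one telescoping sum. Neither the optimality equation nor a fixed-point theorem is used. The optimality equation and the asymptotic optimality of the maximizers follow as consequences.

KEYWORDS: Markov decision process, Discounted reward, Nonstationary value-iteration, Telescoping sum, Optimality equation.

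## 1. Introduction

In this paper we give a simpler proof of the main theorem of Hernández-Lerma [2, Theorem 1]. The theorem concerns the nonstationary value-iteration (NVI) scheme of Federgruen and Schweitzer [1], whose $n$-th step uses an approximate reward $r_n$ and an approximate transition law $q_n$. Under the boundedness, compactness, continuity and convergence assumptions (A1)–(A3) below, it says that the iterates $v_n$ converge uniformly, at an explicit rate, to the optimal reward function $v^*$.

The proof in [2], which follows [1], has two layers. The first is the theorem that $v^*$ is measurable and solves the optimality equation. It is quoted without proof as [2, Proposition 1]. The second subtracts that equation from the recursion for $v_n$ and iterates the resulting inequality. Recent treatments of inexact value-iteration still argue by contraction; see, e.g., [8, Proposition 5.1]. Most of the work lies in the first layer. Even the streamlined account by Light [5] uses three lemmas, Banach's theorem for two operators, and a separate iteration for each of the two inequalities between $v^*$ and the fixed point.

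Our proof compares $v_n$ directly with the rewards of policies. A single sum shows that no policy earns much more than $v_n$, and that the policy which uses the maximizers of the scheme in reverse order earns not much less. This replaces both layers. The only outside result, apart from the construction of the controlled process, is the one-stage selection theorem that makes the $v_n$ measurable.

Both devices are known. Telescoping along a trajectory is the classical verification argument. It underlies the identity of Schäl [6] recalled in [2, Section 4], and Xie and Jiang [9, Section 4] apply it with one fixed function to an arbitrary policy and to a greedy one. Using maximizers in reverse order comes from finite-horizon dynamic programming, and Scherrer and Lesner [7] exploit it in approximate value-iteration. The closest precedent we know is the discussion in Lesner and Scherrer [4, Section 3]. Referring to Kakade's thesis, they bound the loss of such a policy by a discounted sum of errors plus a truncation term. Our contribution is to show that these devices alone prove the full theorem of [2], with no prior theory of $v^*$.

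Section 2 fixes the model, and Section 3 contains the theorem and its whole proof. Sections 4 and 5 recover the applications made in [2], and Section 6 compares the two proofs.

## 2. The decision model

Measurability always means Borel measurability. As in [2], the decision model $(S,A,q,r,\beta)$ is subject to two assumptions.

**(A1)** The state space $S$ and the action space $A$ are Polish. The sets $A(x)\subset A$ of admissible actions are nonempty, and $K:=\{(x,a):a\in A(x)\}$ is measurable. The transition law $q$ is a stochastic kernel from $K$ to $S$, the reward $r:K\to\mathbb R$ is measurable, and $0\le\beta<1$.

Let $B(S)$ be the set of bounded measurable functions on $S$. For $u\in B(S)$ write $qu(x,a):=\int u(y)\,q(x,a,dy)$.

**(A2)** $|r|\le R$ on $K$. For each $x$, the set $A(x)$ is compact, and $r(x,\cdot)$ and $qu(x,\cdot)$ are continuous on it for every $u\in B(S)$.

Let $F$ be the set of measurable $f:S\to A$ with $f(x)\in A(x)$ for all $x$. A *policy* $d$ chooses admissible actions measurably, and may randomize and use the whole history. In particular, any sequence of elements of $F$ is a policy. A policy $d$ and an initial state $X_0=x$ determine the law of the state-action process $(X_t,A_t)$. Since $X_{t+1}$ is drawn from $q(X_t,A_t,\cdot)$,

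$$E_x^d\,u(X_{t+1})=E_x^d\,qu(X_t,A_t),\qquad u\in B(S). \tag{1}$$

The reward of $d$ and the *optimal reward function* are

$$v(d,x):=E_x^d\sum_{t=0}^\infty\beta^t r(X_t,A_t),\qquad v^*(x):=\sup_d v(d,x). \tag{2}$$

To define the iterates one needs the following selection theorem of Himmelberg, Parthasarathy and Van Vleck [3]. It is also used in [2], and it is trivial for finite models.

**PROPOSITION 1.** *Let $S,A$ be Polish and let $K\subset S\times A$ be measurable, with nonempty compact sections $A(x)$. If $w:K\to\mathbb R$ is bounded and measurable, and each $w(x,\cdot)$ is continuous, then some $f\in F$ satisfies $w(x,f(x))=\max_{a\in A(x)}w(x,a)$ for all $x$. In particular, this maximum is measurable in $x$.*

**NOTATION.** For a bounded function $u$, measurable or not, $\|u\|$ is the supremum norm. For a signed measure $\mu$, $\|\mu\|$ is the total variation norm, so that $|\int u\,d\mu|\le\|u\|\,\|\mu\|$ for $u\in B(S)$. We write $[s]$ for the integer part of $s$, and put $\beta^0:=1$ and $c_1:=R/(1-\beta)$.

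## 3. Nonstationary value-iteration

Let $(S,A,q_n,r_n,\beta)$, $n\ge0$, be models satisfying (A1) and (A2). As in [2], they share $K$ and $R$ with the model of Section 2, and they approach it in the following sense.

**(A3)** $\ \eta(n):=\sup_K|r_n-r|\to0\ $ and $\ \pi(n):=\sup_{(x,a)\in K}\|q_n(x,a,\cdot)-q(x,a,\cdot)\|\to0$.

Put $\bar\eta(n):=\sup_{k\ge n}\eta(k)$ and $\bar\pi(n):=\sup_{k\ge n}\pi(k)$. The NVI scheme is $v_{-1}:=0$ and

$$v_k(x):=\max_{a\in A(x)}\,(r_k+\beta q_kv_{k-1})(x,a),\qquad k\ge0. \tag{3}$$

By Proposition 1, each $v_k$ in turn is measurable, and the maximum is attained by some $f_k\in F$. Also $\|v_k\|\le c_1$, because $R+\beta c_1=c_1$.

**THEOREM 1** ([2, Theorem 1]). *Assume* (A1)–(A3), *and let $c:=(1+\beta c_1)/(1-\beta)+2c_1$.*

(a) *For all $n\ge0$,*
$$\|v_n-v^*\|\le c\cdot\max\{\bar\eta([n/2]),\ \bar\pi([n/2]),\ \beta^{[n/2]}\}.$$
*In particular, $\|v_n-v^*\|\to0$.*

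(b) *If $\eta$ and $\pi$ are non-increasing, the same bound holds with $\eta,\pi$ in place of $\bar\eta,\bar\pi$.*

**Proof.** Replacing $r_k,q_k$ by $r,q$ changes the expression maximized in (3) by at most $\delta_k:=\eta(k)+\beta c_1\pi(k)$. Hence

$$(r+\beta qv_{k-1})(x,a)-v_k(x)\quad\begin{cases}\le\delta_k&\text{for every }a\in A(x),\\ \ge-\delta_k&\text{for }a=f_k(x).\end{cases} \tag{4}$$

Fix integers $0\le m\le n$, a state $x$ and a policy $d$. In the true model $(q,r)$, put

$$W_t:=E_x^d\Big[\sum_{s<t}\beta^sr(X_s,A_s)+\beta^tv_{n-t}(X_t)\Big],\qquad 0\le t\le m.$$

Then $W_0=v_n(x)$. Moreover $|W_m-v(d,x)|\le2c_1\beta^m$, since the last term of $W_m$ and the tail of the series in (2) are each at most $c_1\beta^m$ in absolute value. By (1), for $t<m$,

$$W_{t+1}-W_t=\beta^tE_x^d\big[(r+\beta qv_{n-t-1})(X_t,A_t)-v_{n-t}(X_t)\big].$$

By (4), this increment is at most $\beta^t\delta_{n-t}$ for every $d$. It is at least $-\beta^t\delta_{n-t}$ for the policy $(f_n,f_{n-1},\dots,f_0,f_0,\dots)$. Summing over $t<m$ bounds $v(d,x)-v_n(x)$ from above for every policy and from below for one policy. Taking the supremum over $d$, we get

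$$|v^*(x)-v_n(x)|\le\sum_{t<m}\beta^t\delta_{n-t}+2c_1\beta^m. \tag{5}$$

For $m=[n/2]$ every index $n-t$ in the sum exceeds $m$, so the sum is at most $(\bar\eta(m)+\beta c_1\bar\pi(m))/(1-\beta)$. This proves (a). In case (b), $\bar\eta=\eta$ and $\bar\pi=\pi$. ∎

**COMMENT.** Inequality (5) corresponds to [2, (8)]. It holds for all $0\le m\le n$, and its proof does not use the convergence in (A3).

## 4. Asymptotically optimal policies

By Theorem 1, $v^*$ is a uniform limit of functions in $B(S)$, so $v^*\in B(S)$. We may therefore define

$$\varphi(x,a):=(r+\beta qv^*)(x,a)-v^*(x),\qquad(x,a)\in K.$$

In [2], a policy $(f_0,f_1,\dots)$ is called *asymptotically optimal* when $\varphi(x,f_n(x))\to0$ for every $x$. The next result obtains the optimality equation and [2, Theorem 2] together.

**THEOREM 2.** *Assume* (A1)–(A3). *Then*

(a) $\sup_{a\in A(x)}\varphi(x,a)=0$ *for every $x$;*

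(b) *the maximizers in* (3) *satisfy* $\sup_x|\varphi(x,f_n(x))|\to0$.

**Proof.** Let $\gamma_n:=\delta_n+\beta\|v_{n-1}-v^*\|+\|v_n-v^*\|$, which tends to $0$ by Theorem 1. Take $k=n$ in (4) and replace $v_{n-1}$ and $v_n$ by $v^*$. This gives $\varphi\le\gamma_n$ on $K$ and $\varphi(x,f_n(x))\ge-\gamma_n$. The first inequality holds for all $n$, so $\varphi\le0$. Thus

$$-\gamma_n\le\varphi(x,f_n(x))\le\sup_{a\in A(x)}\varphi(x,a)\le0,$$

and both assertions follow. ∎

Part (a) holds for every model satisfying (A1) and (A2), since one may take $r_n=r$ and $q_n=q$.

## 5. Adaptive policies

Suppose now that the data $q(\theta),r(\theta)$ depend on a parameter $\theta$ in a Polish space. The hypotheses of [2, Section 5] amount to the following.

**(Aθ)** All the models $(q(\theta),r(\theta))$ satisfy (A1) and (A2) with the same $K$, $R$ and $\beta$. Whenever $\theta_n\to\theta$, (A3) holds for $(q_n,r_n):=(q(\theta_n),r(\theta_n))$ and $(q,r):=(q(\theta),r(\theta))$.

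Write $v^*(\cdot,\theta)$ and $\varphi(\cdot,\cdot,\theta)$ for the functions belonging to the model $\theta$.

**COROLLARY 1** ([2, Corollary 1, Lemma 1, Theorem 3(a)]). *Assume* (Aθ), *let $\theta_n\to\theta$, and form $v_n,f_n,\delta_n$ from this sequence, so that $\delta_n\to0$. Then*

(a) $\|v_n-v^*(\cdot,\theta)\|\to0$, *with the bounds of Theorem 1, and* $\sup_x|\varphi(x,f_n(x),\theta)|\to0$;

(b) $\|v^*(\cdot,\theta_j)-v^*(\cdot,\theta)\|\le\delta_j/(1-\beta)$ *for every $j$;*

(c) *if $g_j\in F$ is an optimal stationary policy for $\theta_j$, then* $\sup_x|\varphi(x,g_j(x),\theta)|\le2\delta_j/(1-\beta)$.

**Proof.** Part (a) is a case of Theorems 1 and 2.

For (b), run (3) with the data of $\theta_j$ at every step. Apply (5) with $m=n$ twice, taking as true model first $\theta_j$ and then $\theta$. The norm in (b) is thus at most $\delta_j/(1-\beta)+4c_1\beta^n$. Let $n\to\infty$.

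For (c), the reward of $g_j$ in the model $\theta_j$ is $v^*(\cdot,\theta_j)$, so conditioning on $X_1$ gives $\varphi(x,g_j(x),\theta_j)=0$. By (b), the functions $\varphi(\cdot,\cdot,\theta_j)$ and $\varphi(\cdot,\cdot,\theta)$ differ by at most $\delta_j+(1+\beta)\delta_j/(1-\beta)=2\delta_j/(1-\beta)$. ∎

Let $\hat\theta_n$ be estimators that converge almost surely to the true parameter $\theta$ under every policy. At stage $n$, the NVI adaptive policy of [2] uses the maximizer $f_n$ computed from $\hat\theta_0,\dots,\hat\theta_n$. Schäl's principle of estimation and control [6] uses instead an optimal stationary policy for $\hat\theta_n$. Assume that these choices are jointly measurable in the state and the parameters, so that they define policies. Corollary 1 is uniform in $x$ and applies along every path on which $\hat\theta_n\to\theta$. Hence $\varphi(X_n,A_n,\theta)\to0$ almost surely under either policy, which is [2, Corollary 2 and Theorem 3(b)].

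## 6. Concluding remarks

Starting from the definitions (2) and (3), the contraction proof of Theorem 1 has four steps:

1. Show that the dynamic programming operator is a contraction of $B(S)$.
2. Obtain its fixed point.
3. Identify the fixed point with $v^*$, by comparing it with every policy and with one maximizing policy.
4. Derive and iterate a recursive inequality for $\|v_n-v^*\|$.

Step 4 is the only one written out in [2], and by itself it is about as long as our whole proof. The simplification is that the comparison in step 3 does not need a fixed point. Applied to $v_n,v_{n-1},\dots$, it already gives the error bound, so the other three steps can be dropped. The measurability of $v^*$ is not needed either, because Section 3 never integrates that function.
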